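# How Many Linear Queries Does Context Pay For? Sharp Thresholds under Pointwise Maximal Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every data class is known to have probability at least $\alpha$, pointwise maximal leakage (PML) permits less Laplace noise on linear queries than differential privacy (DP) does. We ask how many queries can benefit from this knowledge when any mechanism is allowed. For the $m$ one-way marginals of $n$ records, with $k=2^m$ classes and $\gamma=k\alpha<1$ fixed, we find two sharp thresholds under $\varepsilon$-PML. The first is $m=t^*\sqrt{\gamma n}$, for an explicit $t^*\in(\varepsilon/2,\varepsilon)$. Below it, all answers can be released exactly with probability tending to one. Above it they cannot, and perturbing the answers requires as much error as DP, up to a constant. A mechanism that inspects the records still achieves error $O(\sqrt m\log n)$, in place of $\Theta(m)$, until $m=\varepsilon\sqrt{\gamma n}$. Beyond this second threshold, no mechanism improves on the context-free Laplace mechanism by more than a constant factor.

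## I. Introduction

A curator who publishes many statistics about the same people must limit what the statistics reveal together. Under *differential privacy* (DP) [1], the cost is well understood. Releasing the sums of $m$ binary attributes over $n$ records requires error of order $\min\{m,n\}$ per sum [2], [3]. This cost is context-free, since DP makes no assumption about how the data were generated.

*Pointwise maximal leakage* (PML) [4] makes room for such assumptions. DP amounts to bounding the PML of each record under all product priors [5], so it can be relaxed by protecting fewer priors. Zhao, Saeidian, and Oechtering [7], extending a result on histograms [6], keep the product priors under which each class has probability at least $\alpha$. They show that the Laplace mechanism then leaks less than its DP parameter indicates, and they propose designing mechanisms for this model.

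Their bounds do not involve the number of records. Yet the assumption makes every record random, and the randomness of the other records helps to conceal any given one. This resource grows with $n$, while each additional query draws on it. In this paper, we ask when it runs out: *how large can the workload be before the context stops helping?* We answer this for one-way marginals, the standard high-dimensional workload, over all mechanisms and with exact constants.

That random data can replace added noise is the theme of noiseless and distributional privacy [8]–[10]. For sums, those guarantees have an additive failure term $\delta$. Such a term can be removed by mixing the output with a uniform distribution [11], [12]. Doing so directly needs $\log(1/\delta)$ of order $m\log n$, which limits this route to about $\sqrt{n/\log n}$ queries. In the other direction, the packing bounds for DP [2] compare fixed databases, which the present class of priors excludes. To our knowledge, no threshold in the workload size has been established in this model.

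Several of our tools have precedents. Viewing some records as uniform noise is the *privacy blanket* of the shuffle model [13], where dummy messages have also been used to obtain pure DP [14]. Zou [15] obtains pure DP from rare perturbations and a curvature bound on log-likelihoods. Our second mechanism is a deletion-only version of the likelihood envelope of Fitzsimons [17], which is related to the extension theorem of [16]. Our converse combines group privacy with priors that have a hidden bias, a device familiar from fingerprinting [18].

**Contributions and Outline.** Theorem 1 gives a mechanism that is exact with high probability below $t^*\sqrt{\gamma n}$ queries, and another with error $O(n^{1/4}\log n)$ below $\varepsilon\sqrt{\gamma n}$ queries. Theorem 2 shows that both constants are optimal, even for mechanisms that see the whole database. It also shows that, between the thresholds, every mechanism that sees only the true answers has error $\Omega(\sqrt n)$. Thus output perturbation, which is order-optimal for this workload under DP, is almost quadratically suboptimal under PML. Auxiliary lemmas are proved in the appendices.

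## II. Preliminaries

### A. Notation

Logarithms are natural, $|\cdot|$ is the Euclidean norm of a vector or the size of a set, $*$ is convolution, and $\delta_a$ is the point mass at $a$. Asymptotic statements refer to $n\to\infty$ with $m=m(n)$. The positive constants $c,C$ may change from line to line. They, and all implied constants, depend only on the fixed parameters $\varepsilon,\gamma,r$ below.

### B. Pointwise Maximal Leakage

A database $X=(D_1,\dots,D_n)$ has records in a set $\mathcal D$ of $k$ classes. Following [7], $\mathcal Q_\alpha$ is the set of product priors under which each record takes each value with probability at least $\alpha$. We fix $\gamma=k\alpha\in(0,1)$ and let $u$ be the uniform distribution on $\mathcal D$.

Call a nonzero finite measure $\nu$ *admissible* if $\nu\ge\gamma\,\nu(\mathcal D)\,u$. Then $\mathcal Q_\alpha$ consists of the products of admissible distributions. Under such a prior, each record can be viewed as drawn from $u$ with probability $\gamma$, and from some other distribution otherwise. Records of the first kind form the *blanket*.

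Let $f(y\mid x)$ be the densities of a mechanism with respect to a common measure, and let $f(y\mid\nu_1,\dots,\nu_n)$ be their multilinear extension. The PML $\ell(D_i\to y)$ is the logarithm of the largest posterior-to-prior ratio of $D_i$ [4]. We say that a mechanism satisfies *$\varepsilon$-PML* if $\ell(D_i\to y)\le\varepsilon$ for all $i$, all $y$, and all priors in $\mathcal Q_\alpha$. Equivalently,

$$f(y\mid\nu_1,\dots,\nu_{i-1},\delta_a,\nu_{i+1},\dots,\nu_n)\le e^\varepsilon f(y\mid\nu_1,\dots,\nu_n)\tag{1}$$

for all $i,a,y$ and all admissible distributions $\nu_1,\dots,\nu_n$. These distributions form a polytope, so (1) reduces to finitely many inequalities. Exceptional null sets of outcomes can therefore be discarded.

### C. Linear Queries

Let $\mathcal D=\{-1,1\}^m$. The workload $W$ of *one-way marginals* has the $k=2^m$ elements of $\mathcal D$ as its columns, so its answer is $S=\sum_iD_i$. For a mechanism with output $Y\in\mathbb R^m$, define the *failure probability* and the *error* by

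$$\beta=\max_x\,\mathbb P(Y\ne S\mid X=x),\qquad \Delta=\max_x\Big(\tfrac1m\,\mathbb E\big[|Y-S|^2\mid X=x\big]\Big)^{1/2}.$$

As in [7], the prior is used only in the privacy guarantee.

A mechanism is *oblivious* if the law of $Y$ depends on $X$ only through $S$. This covers all data-independent additive noise, including the answers produced by the matrix mechanism [19].

Let $B_M$ be the probability mass function of a sum of $M$ independent uniform records. Given that the sum is $z$, the first record has independent coordinates with means $z_l/M$. Hence

$$B_{M-1}(z-a)=B_M(z)\prod_{l=1}^m\Big(1+\frac{a_lz_l}{M}\Big),\qquad a\in\mathcal D.\tag{2}$$

### D. Differential Privacy and Laplace Mechanism

Laplace noise of scale $b=2m/\varepsilon$ gives $\varepsilon$-DP [1], which implies (1). After clipping to $[-n,n]^m$, its error is $O(\min\{m,n\})$.

For our workload, the leakage expressions in [7, Thm. 2 and Cor. 1] coincide and equal

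$$\log\frac{e^{m/b}}{\gamma\cosh^m(1/b)+(1-\gamma)e^{-m/b}}.$$

As $m\to\infty$, they permit $b=(1+o(1))\,m/t^*$, where $t^*$ is the positive solution of

$$e^{t^*}=e^\varepsilon\big(\gamma+(1-\gamma)e^{-t^*}\big).\tag{3}$$

Explicitly, $e^{t^*}=\tfrac12\big(\gamma e^\varepsilon+\sqrt{\gamma^2e^{2\varepsilon}+4(1-\gamma)e^\varepsilon}\big)$. For $t>0$, the function $t-\log(\gamma+(1-\gamma)e^{-t})$ is increasing and lies strictly between $t$ and $2t$. Therefore $\varepsilon/2<t^*<\varepsilon$, and context reduces the Laplace scale by a factor smaller than two.

## III. Marginal Query Release under Pointwise Maximal Leakage

In this section, we show that the value of context is governed by the ratio $m/\sqrt{\gamma n}$.

### A. Theoretical Analysis

**Theorem 1.** *Fix $\varepsilon,r>0$ and $\gamma\in(0,1)$. Suppose $m\le r\sqrt{\gamma n}$ and $n$ is sufficiently large.*

*(i) If $r<t^*$, some oblivious $\varepsilon$-PML mechanism has failure probability at most $e^{-c\sqrt n}$.*

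*(ii) If $r<\varepsilon$, some $\varepsilon$-PML mechanism has error $O(n^{1/4}\log n)$.*

*Proof:* We may assume $m=\lfloor r\sqrt{\gamma n}\rfloor$. For smaller $m$, append independent uniform attributes to each record and discard the extra answers. This preserves admissibility and obliviousness, and our accuracy bounds hold for each coordinate.

It suffices to construct an output $Y_0$ that satisfies

$$\mathbb P(Y_0\in\mathcal A\mid D_i=a)\le e^\varepsilon\,\mathbb P(Y_0\in\mathcal A)+\delta,\qquad\delta=n^{-2m},\tag{4}$$

for all $i$, $a$, $\mathcal A$ and all priors in $\mathcal Q_\alpha$. To see this, round $Y_0$ to the grid $\{-n,-n+2,\dots,n\}^m$. The grid contains $S$, so rounding at most doubles the error in each coordinate. Then, with probability $\omega_0=(n+1)^m\delta/(e^\varepsilon-1)\le e^{-m}$, replace the result by a uniform grid point. This adds mass $\delta/(e^\varepsilon-1)$ to every outcome, which turns (4) into (1).

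Both mechanisms add uniform *dummy records*. Fix $r<r_0<t$, with $t=t^*$ in part (i) and $t<\varepsilon$ in part (ii). Let $G$ be geometric, with $\mathbb P(G=j)\propto e^{-\kappa j/m}$ for $j\ge0$, and put

$$H_N=(1-\omega)B_N+\omega\,\mathbb E B_{N+2G}=B_N*H_0.$$

Lemma 1 in Appendix A provides a constant $\kappa>0$ such that, for $\omega\in[e^{-\kappa m},1]$ and $N\ge m^2/r_0^2$,

$$e^{-t}H_{N+1}(z)\le H_N(z-a)\le e^tH_{N+1}(z),\qquad z\in\mathbb Z^m,\ a\in\mathcal D.\tag{5}$$

To verify (4), condition on which records other than $D_i$ belong to the blanket, and on the values of those that do not. Call the latter the *known* records, and let $N$ count the former. By Hoeffding's inequality, $N\ge m^2/r_0^2$ except with probability $e^{-cn}\le\delta/2$. It is thus enough to prove (4) conditionally, for such $N$, with $\delta/2$ in place of $\delta$.

*Part (i).* Take $\omega=e^{-\kappa m}$, and let $Y_0$ be $S$ plus independent noise with law $H_0$. Let $z_0$ be the sum of the known records. Given $D_i=a$, the outcome $y$ has probability

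$$H_N(y-z_0-a)\le e^{t^*}H_{N+1}(y-z_0).$$

Since $u*H_N=H_{N+1}$, its probability after averaging over $D_i$ is at least $(\gamma+(1-\gamma)e^{-t^*})H_{N+1}(y-z_0)$. By (3), the ratio is at most $e^\varepsilon$. The failure probability is at most $\omega+\omega_0$.

*Part (ii).* The loss from $\varepsilon$ to $t^*$ in part (i) comes from record values that make the outcome unusually unlikely. We remove this effect by allowing records to be deleted at a small cost.

Let $\eta=(\varepsilon-t)/2$ and $v=256\,\eta^{-2}m\log^2n$, and let $\phi$ be the density of $\mathcal N(0,vI_m)$. For a tuple $x=(d_j)_j$ of at most $n$ records, define

$$g(y\mid x)=\max_{\mathcal I}\;e^{-\eta|\mathcal I|}\,\phi\Big(y-\sum_{j\notin\mathcal I}d_j\Big),$$

where $\mathcal I$ ranges over sets of indices. The mechanism samples from the density proportional to $g(\cdot\mid X)$. It obtains $Y_0$ by adding independent noise with law $H_0$, now with $\omega=1$.

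Appending a record $a$ changes $F=g(\cdot\mid x)$ into

$$F_a(y)=\max\{F(y-a),\,e^{-\eta}F(y)\}.$$

Put $\vartheta=m/(2v)=o(1)$. Lemma 2 in Appendix A shows that

$$F(y-a)^p\le e^{p^2\vartheta}F(y)^{p-1}F(y-pa)\qquad(p\ge1),\tag{6}$$

$$\int F_a\le(1+n^{-4})\int F,\tag{7}$$

$$\mathbb E_{a\sim u}F_a\le(1+n^{-2})\,u*F+\psi,\tag{8}$$

where $\psi\ge0$ is a fixed function with $\int\psi\le n^{-3m}$.

By (7) and $g(\cdot\mid X)\ge\phi(\cdot-S)$, the normalizing constant lies in $[1,1+O(n^{-3})]$. The sample is therefore within total variation distance $O(n^{-3})$ of $\mathcal N(S,vI_m)$. The final error in a coordinate never exceeds $2n$, so its mean square is $O(v+\mathbb EG)=O(m\log^2n)$, as claimed.

For privacy, let $F$ be the function $g$ of the known records, and put $\Gamma=H_N*F$. Let $g^a$ be the average of $g(\cdot\mid X)$ over the $N$ blanket records when $D_i=a$. Deleting $D_i$ and keeping those $N$ records shows that

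$$H_0*g^{a}\ge e^{-\eta}\,\Gamma\qquad\text{for every }a.\tag{9}$$

For an upper bound, start from $F_a$ and append the blanket records one at a time. Induction with (8) gives

$$H_0*g^a\le(1+n^{-2})^N\,H_N*F_a+\psi',\qquad\int\psi'\le2n^{1-3m}\le\delta/2.$$

Fix an even integer $p\ge2$ with $1+1/p<e^\eta$. For $z\ge0$ we have $\max\{1,z\}\le e^t(1+(e^{-t}z)^p/p)$. Taking $z=F(y-a)/F(y)$ and using (6), we get

$$F_a(y)\le e^t\Big(F(y)+\tfrac1p\,e^{p^2\vartheta-pt}F(y-pa)\Big).$$

Applying (5) $p$ times gives $H_N(\cdot-pa)\le e^{pt}H_{N+p}$. Since $G$ is geometric and $\omega=1$, we also have $H_{N+p}\le e^{\kappa p/(2m)}H_N$. Consequently,

$$H_0*g^a\le e^t\big(1+1/p+o(1)\big)\Gamma+\psi'.\tag{10}$$

Normalization costs a factor $1+o(1)$, and $e^{t+\eta}(1+1/p)<e^\varepsilon$. Thus (9) and (10) prove the conditional form of (4). ∎

Next, we show that neither range can be extended.

**Theorem 2.** *Fix $\varepsilon,r>0$ and $\gamma\in(0,1)$. Suppose $m\ge r\sqrt{\gamma n}$ and $n$ is sufficiently large.*

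*(i) If $r>\varepsilon$, every $\varepsilon$-PML mechanism has error at least $c\min\{m,n\}$.*

*(ii) If $r>t^*$, every $\varepsilon$-PML mechanism has failure probability at least $c$.*

*(iii) If $r>t^*$, every oblivious $\varepsilon$-PML mechanism has error at least $c\min\{m,n\}$.*

*Proof:* Since (1) holds for every outcome and every prior, we may choose the prior as a function of the outcome. We tilt it in a random direction $s$, uniform on $\mathcal D$, in such a way that the resulting weight on the database does not depend on $s$.

Fix $\tau_1\in(0,r)$, to be specified in each part, and $\gamma'\in(\gamma,1)$ with $\gamma'\tau_1^2<\gamma r^2$. Let $\mathbf 1$ be the all-ones record and $\Pi$ the orthogonal projection onto $\mathbf 1^\perp$. Set

$$q=\gamma'u+(1-\gamma')\delta_{\mathbf 1},\qquad h=\frac{\tau_1^2}{m^2},\qquad w(z)=e^{h|\Pi z|^2/2},\qquad R=C_1m^{3/2},$$

where $C_1\ge2$ is a large constant. For $\tau\in[0,\tau_1]$, define

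$$K_\tau(s,y,z)=\mathbb 1\{|\Pi y|\le R\}\;w(z)\exp\Big(-\frac h2|\Pi(y-z)|^2+\frac\tau m\langle s,\Pi(y-z)\rangle\Big).$$

For $|\Pi y|\le R$, expanding the square shows that $K_\tau$ is an exponential tilt in $z$:

$$K_\tau(s,y,z)=e^{\langle\theta,z\rangle}\,e^{-h|\Pi y|^2/2+\tau\langle s,\Pi y\rangle/m},\qquad\theta=h\Pi y-\frac\tau m\Pi s.\tag{11}$$

Here $\theta\perp\mathbf 1$ and $|\theta|=O(m^{-1/2})$.

Draw the first $T$ records independently from $\nu$ and the others independently from $q$. Let $S'$ be the sum of the latter, and define

$$\Phi_\tau(s,\nu)=\mathbb E\,K_\tau(s,Y,S'),\qquad\mathcal E=\{|\Pi S'|\le R/2\},\qquad A=\mathbb E[w(S');\mathcal E].$$

Appendix B establishes two facts. By Lemma 3, likelihood inequalities between admissible priors on the first $T$ records carry over to $\Phi_\tau$, up to a factor $1+o(1)$. By Lemma 4, the function $\bar K(z)=\sup_{y,\tau}\mathbb E_sK_\tau(s,y,z)$ satisfies

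$$\bar K\le w,\qquad\mathbb E[\bar K(S');\mathcal E^c]\le2e^{-m},\qquad A\ge\tfrac12.\tag{12}$$

When $\nu=u$, the pair $(Y,S')$ is independent of $s$. Hence

$$\mathbb E_s\Phi_\tau(s,u)\le\mathbb E\bar K(S')\le(1+o(1))A.\tag{13}$$

Write $\nu_s=\gamma u+(1-\gamma)\delta_s$. Note that $|\Pi s|^2/m\le1$, and that this ratio tends to one in probability.

*Part (i).* Take $\tau=\tau_1\in(\varepsilon,r)$ and $T=\lfloor\zeta\min\{m,n\}\rfloor$, for a small constant $\zeta\le1/2$. Suppose that $\Delta\le\zeta T$.

By (1), changing one record's prior from $u$ to $\nu_s$ multiplies the likelihood by at most $\gamma+(1-\gamma)e^\varepsilon$. We do this $T$ times. Lemma 3 and (13) give

$$\mathbb E_s\Phi_\tau(s,\nu_s)\le(1+o(1))\,A\,\big(\gamma+(1-\gamma)e^\varepsilon\big)^T.\tag{14}$$

Given any database, $|Y-S|\le2\Delta\sqrt m$ with probability at least $3/4$. In that case $|Y-S'|\le2T\sqrt m\le R/2$, so on $\mathcal E$,

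$$K_\tau(s,Y,S')\ge w(S')\,e^{-2\zeta(\tau^2+\tau)T}\,e^{\tau\langle\Pi s,\,S-S'\rangle/m}.$$

The first $T$ records are independent of $S'$. Applying Jensen's inequality to the uniform part of $\nu_s$, we obtain

$$\Phi_\tau(s,\nu_s)\ge\tfrac34\,A\,e^{-2\zeta(\tau^2+\tau)T}\Big(\gamma+(1-\gamma)e^{\tau|\Pi s|^2/m}\Big)^T.$$

At least half of all $s$ satisfy $|\Pi s|^2\ge m-2$. Averaging, comparing with (14), and taking $T$-th roots gives

$$\gamma+(1-\gamma)e^\tau\le e^{2\zeta(\tau^2+\tau)}\big(\gamma+(1-\gamma)e^\varepsilon\big)+o(1).$$

Since $\tau>\varepsilon$, this is false for small $\zeta$. Hence $\Delta>\zeta T$.

*Part (ii).* Take $T=1$ and $t^*<\tau<\tau_1<r$, and put $\sigma=\tau/\tau_1$. Displaying only the prior of the first record, (1) gives

$$f(y\mid\nu_{-s})\le e^\varepsilon f(y\mid u),\qquad f(y\mid\nu_s)\le\gamma f(y\mid u)+(1-\gamma)e^\varepsilon f(y\mid\nu_{-s}).$$

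Apply Lemma 3, and note that $\Phi_\tau$ is now linear in $\nu$. The first inequality yields $\Phi_{\tau'}(s,\delta_{-s})\le C\,\Phi_{\tau'}(s,u)$ for all $\tau'\in[0,\tau_1]$. The second then yields

$$\Phi_\tau(s,\delta_s)\le e^\varepsilon\Big[(\gamma+o(1))\,\Phi_\tau(s,u)+(1-\gamma)\,\Phi_\tau(s,\delta_{-s})\Big].\tag{15}$$

We average (15) over $s$. On the left, the correct outputs $Y=S'+s$ contribute at least $(1-\beta)(e^\tau-o(1))A$.

For the last term on the right, observe that $K_0$ does not depend on $s$, so $K_0\le\bar K$. The correct outputs $Y=S'-s$ therefore contribute at most $(e^{-\tau}+o(1))A$ to $\mathbb E_s\Phi_\tau(s,\delta_{-s})$. Since $K_\tau=K_{\tau_1}^\sigma K_0^{1-\sigma}$, Hölder's inequality and (13) bound the contribution of incorrect outputs by

$$\big(\mathbb E_s\Phi_{\tau_1}(s,\delta_{-s})\big)^\sigma\big(\beta\,\mathbb E\bar K(S')\big)^{1-\sigma}\le CA\,\beta^{1-\sigma}.$$

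After division by $A$, we have

$$(1-\beta)e^\tau\le e^\varepsilon\big(\gamma+(1-\gamma)e^{-\tau}\big)+C\beta^{1-\sigma}+o(1).$$

Because $\tau>t^*$, this forces $\beta\ge c$.

*Part (iii).* By part (i), we may assume $m\le2\varepsilon\sqrt{\gamma n}$. We may also assume $\Delta\le m/2$. Keep the parameters of part (ii), so that (15) holds.

Draw $D_1$ from $u$ and the other records from $q$, independently of $s$. Let $N$ count the records drawn from the uniform component, including $D_1$, and let $V$ be their sum. Then $S=V+(n-N)\mathbf 1$. By obliviousness, $Y$ and $D_1$ are independent given $(N,V)$. Writing $K=K_\tau(s,Y,S)$, we obtain from (2) and (11) that, for each $s$,

$$\Phi_\tau(s,\delta_a)=\mathbb E[K\,L(a)],\qquad L(a)=e^{-\langle\theta,a\rangle}\prod_l\Big(1+\frac{a_lV_l}N\Big).$$

Whenever $K>0$, we have $0\le L(a)\le C2^m$.

From now on, define $\mathcal E$ and $A$ using $S$ in place of $S'$. Lemma 4 shows that (12) still holds. For a large constant $C_2$ and a small constant $\zeta$, let

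$$\mathcal E_1=\mathcal E\cap\{|V|\le C_2N/\sqrt m\},\qquad\chi=V/N-h\Pi Y,$$

$$\mathcal G=\{|\langle\chi,s\rangle|\le\zeta,\ \ |\Pi s|^2\ge(1-\zeta)m\}.$$

On $\mathcal E_1\cap\{|\Pi Y|\le R\}$, we have $|\chi|=O(m^{-1/2})$ and

$$\log L(a)=\tau\langle\Pi s,a\rangle/m+\langle\chi,a\rangle+O(1/m).$$

On this event, $L$ is bounded and its average under $u$ is $1+o(1)$. If $\mathcal G$ also holds, then $|\log L(\pm s)\mp\tau|\le(\tau+1)\zeta+o(1)$. Since $\tau>t^*$, for small $\zeta$ the integrand on the left of (15) then exceeds the one on the right by at least $cK$. Averaging (15) over $s$ therefore gives

$$\mathbb E[K;\mathcal E_1\cap\mathcal G]\le C\,\mathbb E[K;\mathcal E_1\setminus\mathcal G]+C2^m\,\mathbb E[K;\mathcal E_1^c].\tag{16}$$

We bound the three terms in turn.

- Given $(N,V,Y)$ in $\mathcal E_1\cap\{|\Pi Y|\le R\}$, Hoeffding's inequality gives $\mathbb P_s(\mathcal G^c)\le e^{-cm}$. Hölder's inequality, as in part (ii), gives $\mathbb E_s[K;\mathcal G^c]\le w(S)e^{-c(1-\sigma)m}$. So the first term on the right is at most $Ae^{-cm}$.

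- By (12), $\mathbb E[K;\mathcal E^c]\le2e^{-m}$. On $\mathcal E$, we have $w(S)=e^{O(m)}$. Except with probability $e^{-cn}$, we have $N\ge\gamma n\ge m^2/(4\varepsilon^2)$. Moreover, (17) in Appendix B gives $\mathbb P(|V|>C_2N/\sqrt m\mid N)\le2^{m/2}e^{-C_2^2N/(4m)}$. Hence $\mathbb E[w(S);\mathcal E\setminus\mathcal E_1]\le e^{-m}$ for large $C_2$. So the second term on the right is at most $C(2/e)^m$.

- In particular, $\mathbb E[w(S);\mathcal E_1]\ge A/2$. Given $(N,V)$ in $\mathcal E_1$, with probability at least $1/2$ both $|Y-S|\le2\Delta\sqrt m\le R/2$ and $\mathcal G$ hold. So the left side is at least $\frac A4\exp(-2\tau_1^2\Delta^2/m-2\tau\Delta)$.

Since $A\ge1/2$, (16) implies $2\tau_1^2\Delta^2/m+2\tau\Delta\ge cm$. Thus $\Delta\ge cm$. ∎

Combining the two theorems with the Laplace bound of Section II-D gives the following picture.

**Corollary 1.** *Suppose $m/\sqrt{\gamma n}\to r\in(0,\infty)$. The best performance under $\varepsilon$-PML is as follows.*

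| Range | Is $\beta\to0$ possible? | Error, oblivious mechanisms | Error, all mechanisms |
|---|---|---|---|
| $r<t^*$ | yes | $e^{-\Omega(\sqrt n)}$ | $e^{-\Omega(\sqrt n)}$ |
| $t^*<r<\varepsilon$ | no | $\Theta(\sqrt n)$ | $O(n^{1/4}\log n)$ |
| $r>\varepsilon$ | no | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ |

**Remark 1.** The results have the following consequences.

(i) DP gives nontrivial answers once $n$ is a large multiple of $m$. Context improves the order of the error only when $n$ reaches about $m^2/(\gamma\varepsilon^2)$. This remains true when $\gamma$ is close to one, where the assumption on the data is strongest.

(ii) Zhao et al. [7] suggest optimizing the matrix mechanism under PML. For this workload and $r>t^*$, Theorem 2(iii) limits the gain over DP to a constant factor, for every strategy and every noise distribution. In the middle range, a larger gain is available, but only by using more of the database than $S$.

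### B. Numerical Evaluations

The table evaluates (3) and the two thresholds for $\varepsilon=1$. The entries are asymptotic constants, not finite-sample guarantees.

| $\gamma$ | $t^*$ | Reduction in Laplace scale, $2t^*/\varepsilon$ | First threshold | Second threshold |
|---|---|---|---|---|
| $0.1$ | $0.534$ | $1.07$ | $0.169\sqrt n$ | $0.316\sqrt n$ |
| $0.5$ | $0.708$ | $1.42$ | $0.500\sqrt n$ | $0.707\sqrt n$ |
| $0.9$ | $0.937$ | $1.87$ | $0.889\sqrt n$ | $0.949\sqrt n$ |

The ratio of the thresholds tends to two as $\gamma\to0$ and to one as $\gamma\to1$. Access to the individual records thus matters most when the prior knowledge is weak.

## IV. Conclusions and Future Work

For one-way marginals, a lower bound on the class probabilities supports about $t^*\sqrt{\gamma n}$ exact answers and about $\varepsilon\sqrt{\gamma n}$ answers with error far below that of DP. For larger workloads, it improves the error by at most a constant factor.

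We have not determined the optimal error between the thresholds, or the behavior at the thresholds themselves. The mechanism of Theorem 1(ii) maximizes over subsets of records, and we do not know how to sample it efficiently. It would also be useful to locate the thresholds for other workloads, such as higher-order marginals.

## Appendix A: Auxiliary Lemmas for Proof of Theorem 1

**Lemma 1.** *For $0<r_0<t$, there is $\kappa>0$ such that (5) holds for all large $m$, all $N\ge m^2/r_0^2$, and all $\omega\in[e^{-\kappa m},1]$.*

*Proof:* Fix $r_0<t_1<t_2<t$ and $z\in\mathbb Z^m$. Put $M_j=N+1+2j$ and $\lambda_j=\sqrt m\,|z|/M_j$. Write $H_{N+1}(z)=\sum_j\pi_j$, where $\pi_j$ is the contribution of $B_{M_j}$. By (2),

$$H_N(z-a)=\sum_j\pi_j\prod_l\Big(1+\frac{a_lz_l}{M_j}\Big).$$

When $\pi_j>0$, the product lies in $[0,e^{\lambda_j}]$. When $\lambda_j\le t_2$, it is at least $e^{-t_2-t_2^2/m}$, because $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. It therefore suffices to prove, uniformly, that

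$$\sum_{j:\,\lambda_j>t_2}\pi_je^{\lambda_j}=o(1)\,H_{N+1}(z).$$

We may assume $\lambda_0>t_2$. Let $J$ be the last index with $\lambda_J\ge t_1$. Then $\lambda_J\le t_2$, since $\lambda_J/\lambda_{J+1}=1+O(m^{-2})$. Put $\pi'_j=\omega\,\mathbb P(G=j)B_{M_j}(z)$, so that $\pi'_j\le\pi_j\le O(m)e^{\kappa m}\pi'_j$.

Whenever $B_M(z)>0$,

$$\frac{B_{M+2}(z)}{B_M(z)}=\prod_l\frac{(M+1)(M+2)}{(M+2)^2-z_l^2}\ge\exp\Big(\frac{|z|^2}{(M+2)^2}-\frac mM\Big).$$

Also, $\lambda_j-\lambda_{j+1}=2\lambda_{j+1}/M_j$ and $M_j\ge m^2/r_0^2$. Let $c_1=(t_1^2-r_0^2)/2$ and take $\kappa\le c_1/2$. For $j<J$ and large $m$, we get

$$\pi'_{j+1}e^{\lambda_{j+1}}\ge\pi'_je^{\lambda_j}\exp\Big(\frac{\lambda_{j+1}^2-r_0^2-\kappa-2r_0^2\lambda_{j+1}/m}{m}\Big)\ge\pi'_je^{\lambda_j}e^{c_1/m}.$$

If $\lambda_j>t_2$, then $M_{J+1}/M_j>t_2/t_1$. Hence $J-j\ge c_2m^2$, for a constant $c_2>0$ that does not depend on $\kappa$. Summing a geometric series yields

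$$\sum_{j:\,\lambda_j>t_2}\pi_je^{\lambda_j}\le O(m^2)\,e^{(\kappa-c_1c_2)m}\,\pi'_J.$$

Choosing also $\kappa<c_1c_2$ completes the proof. ∎

**Lemma 2.** *Let $F(y)=\max_j\gamma_j\phi(y-z_j)$ be a finite maximum, with $\gamma_j\in(0,1]$ and $z_j\in[-n,n]^m$. Then (6)–(8) hold for large $n$.*

*Proof:* The function $x\mapsto\log F(y-xa)+\vartheta x^2$ is a maximum of affine functions, so it is convex. Comparing its values at $0$, $1$, and $p$ gives (6).

Next, apply (6) at the point $y-a$, with $-a$ in place of $a$:

$$F(y)^p\le e^{p^2\vartheta}F(y-a)^{p-1}F(y+(p-1)a).$$

Using this at the points where $F(y-a)<e^{-\eta}F(y)$, we find that everywhere

$$F_a(y)\le F(y-a)+e^{p^2\vartheta-p\eta}F(y+(p-1)a).$$

For $p=\eta/(2\vartheta)$, the coefficient is $e^{-128\log^2n}$. Integration gives (7).

For (8), fix $y$ and write $F(y)=\gamma_j\phi(\xi)$, where $\xi=y-z_j$ for a maximizing $j$. Then

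$$F(y-a)\ge F(y)\,e^{\langle\xi,a\rangle/v-\vartheta}.$$

For large $n$, we have $\vartheta\le\eta/2$. Hence $(u*F)(y)\ge e^{-\eta}F(y)$ by Jensen's inequality. Moreover, $F(y-a)<e^{-\eta}F(y)$ requires $\langle\xi,a\rangle<-\eta v/2$. For uniform $a$, this has probability at most $\exp(-\eta^2v^2/(8|\xi|^2))$.

If $|\xi|^2\le16\,vm\log n$, that probability is at most $n^{-2}$, and (8) holds at $y$ even without $\psi$. Otherwise, use $F_a(y)\le F(y-a)+\phi(\xi)$ together with

$$\phi(\xi)\le\psi(y):=n^{-4m}(2\pi v)^{-m/2}\exp\Big(-\frac{\operatorname{dist}(y,[-n,n]^m)^2}{4v}\Big).$$

Finally, $\int\psi=n^{-4m}\big(2n/\sqrt{2\pi v}+\sqrt2\big)^m\le n^{-3m}$. ∎

## Appendix B: Auxiliary Lemmas for Proof of Theorem 2

We use the notation of that proof, and write $\nu^T$ for $T$ copies of $\nu$.

**Lemma 3.** *Consider an $\varepsilon$-PML mechanism, admissible distributions $\nu_0,\nu_1,\nu_2$, and numbers $a_1,a_2\ge0$. Suppose that*

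$$f(y\mid\nu_0^T,\mu^{n-T})\le a_1f(y\mid\nu_1^T,\mu^{n-T})+a_2f(y\mid\nu_2^T,\mu^{n-T})$$

*for all $y$ and all admissible $\mu$. Then, uniformly in these choices and in $s,\tau,T$,*

$$\Phi_\tau(s,\nu_0)\le(1+o(1))\big(a_1\Phi_\tau(s,\nu_1)+a_2\Phi_\tau(s,\nu_2)\big).$$

*Proof:* Fix $y$ with $|\Pi y|\le R$, and let $q_\theta(a)=q(a)e^{\langle\theta,a\rangle}$, with $\theta$ as in (11). Since $\theta\perp\mathbf 1$, the mass of $q_\theta$ lies between $1$ and $e^{|\theta|^2/2}=1+o(1)$.

This measure need not be admissible, so we repair it. Fix $\gamma''\in(\gamma,\gamma')$ and let $\mu_0=(\gamma''u-q_\theta)_+$. By Hoeffding's inequality,

$$\mu_0(\mathcal D)\le u\{a:\langle\theta,a\rangle<\log(\gamma''/\gamma')\}\le e^{-cm}.$$

The measure $\mu=q_\theta+\mu_0$ dominates $\gamma''u$ and has mass in $[1,1+o(1)]$. It is therefore admissible.

The difference $\mu^{\otimes(n-T)}-q_\theta^{\otimes(n-T)}$ is at most a sum of $n-T$ product measures, each with one factor $\mu_0$ and all other factors $\mu$. Apply (1) at the position of $\mu_0$. For every admissible distribution $\nu$, we obtain

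$$(1-ne^{\varepsilon-cm})\,f(y\mid\nu^T,\mu^{n-T})\le f(y\mid\nu^T,q_\theta^{n-T})\le f(y\mid\nu^T,\mu^{n-T}).$$

Since $m\ge r\sqrt{\gamma n}$, we have $ne^{\varepsilon-cm}\to0$. The assumed inequality thus holds with $q_\theta$ in place of $\mu$, up to a factor $1+o(1)$. Multiply it by the second exponential in (11) and integrate over $\{|\Pi y|\le R\}$. ∎

**Lemma 4.** *For sufficiently large $C_1$, the bounds (12) hold. They also hold when $T=1$ and an independent uniform record is added to $S'$.*

*Proof:* For any vector $z$,

$$\mathbb E_s\,e^{\tau\langle s,z\rangle/m}\le e^{\tau^2|z|^2/(2m^2)}\le e^{h|z|^2/2}.$$

This gives $\bar K\le w$.

In either case of the lemma, let $N\le n$ count the uniform records in $S'$, and let $V$ be their sum. Then $|\Pi S'|=|\Pi V|\le|V|$. Write $e^{xV_l^2/2}=\mathbb E\,e^{\sqrt x\,ZV_l}$ with $Z$ standard normal, and use $\cosh z\le e^{z^2/2}$. This gives

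$$\mathbb E\big[e^{x|V|^2/2}\mid N\big]\le(1-xN)^{-m/2},\qquad x\ge0,\ xN<1.\tag{17}$$

By Markov's inequality, $A\ge\mathbb P(\mathcal E)\ge1-4nm/R^2\ge1/2$ for large $C_1$.

By the choice of $\gamma'$, we have $h\gamma'n\le1-2\zeta$ for a constant $\zeta\in(0,1/2)$. Put $N_1=(1-\zeta)/h$. Using (17) with $x=(1+\zeta)h$, we get

$$\mathbb E\big[w(S');\,\mathcal E^c,\ N\le N_1\big]\le e^{-\zeta hR^2/8}\,\zeta^{-m}\le e^{-m}$$

for large $C_1$, since $hR^2=\tau_1^2C_1^2m$.

The event $N>N_1$ has probability at most $e^{-cn}$ by Hoeffding's inequality. It is empty unless $N_1<n$, in which case $m=\Theta(\sqrt n)$. In that case, (11) gives

$$\bar K(S')\le\exp\big(Cm+C|V|/\sqrt m\big)\le\exp\big(O(\sqrt n)+|V|^2/(8n)\big).$$

By the Cauchy–Schwarz inequality and (17) with $x=1/(2n)$,

$$\mathbb E\big[\bar K(S');\,N>N_1\big]\le e^{O(\sqrt n)}\,2^{m/4}\,e^{-cn/2}\le e^{-m}.$$

Adding the two contributions proves (12). ∎
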